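\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Bo}{B^{\mathrm{out}}}
\newcommand{\Bi}{B^{\mathrm{in}}}
\newcommand{\rmin}{\rho^{\min}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\diam}{diam}

\title{Optimal sample compression in asymmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A labelled sample in a quasi-metric has two margins, one in each direction. We determine, up to an absolute constant, how many of its points a consistent classifier must store in the worst case, given the two margins and the packing numbers $M(\cdot)$ of the sample at all scales. The upper bound rests on a new packing--covering inequality: for $s\le r$, every finite quasi-metric has a directed cover of radius $r+s$ and size $M(r)\bigl(\log\frac{M(s)}{M(r)}+5\bigr)$, which can be found in polynomial time. The matching lower bound holds for every packing profile and against every compression scheme, with any finite amount of side information.
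\end{abstract}

In a metric space, a maximal set of points at mutual distance greater than $r$ covers the space at radius $r$. Margin-based sample compression is built on this fact, and the fact fails once distances are asymmetric. Give the arcs of a tournament length $1$ and their reversals length $2$. Any two points are then within distance $1$ in some direction, yet a cover of radius $1$ may need about $\log n$ points.

Gottlieb and Ozeri \cite{GO} proposed two ways to compress a sample $S=S_+\cup S_-$ in a quasi-metric $\rho$. The first covers one class by directed balls. It may use the larger of the margins $\rho(S_+,S_-)$ and $\rho(S_-,S_+)$, but it is governed by inner- and outer-constants, which can become arbitrarily worse when points are deleted. The second passes to the semi-metric $\rmin(x,y)=\min\{\rho(x,y),\rho(y,x)\}$. The packing numbers of $\rmin$ never increase under deletion, but now only the smaller margin is available. Their paper ends on this trade-off.

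We ask how much of the larger margin can be exploited when nothing is known about the sample except the packing numbers of $\rmin$. The answer is not given by the packing number at any one scale. It is given by the best way to split the margin into a long step and a short step, where the long step is charged linearly and the short step only logarithmically.

\paragraph{Our contribution.}
Let $M(r)$ be the largest number of sample points at mutual $\rmin$-distance greater than $r$. We show that for all $0\le s\le r$ the sample has a directed cover of radius $r+s$ and size at most
\begin{equation}\label{eq:intro-cover}
M(r)\left(\log\frac{M(s)}{M(r)}+5\right)
\end{equation}
(Section~\ref{sec:profile}), and we give a polynomial-time algorithm that finds one (Section~\ref{sec:alg}). If the two margins exceed $\gamma\ge\gamma'$, this yields a consistent classifier that stores $O(\Psi)$ points, where
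\begin{equation}\label{eq:intro-psi}
\Psi=\min\left\{M(\gamma'),\ \min_{0\le s\le\gamma/2}M(\gamma-s)\log\frac{4M(s)}{M(\gamma-s)}\right\}.
\end{equation}
We then prove that \eqref{eq:intro-psi} is optimal (Section~\ref{sec:lower}). For \emph{every} prescribed upper bound on the function $M(\cdot)$, and \emph{every} compression scheme on the asymmetric $\ell_\infty$ space, some sample that obeys the bound forces the scheme to store $\Omega(\Psi)$ points, with $\Psi$ evaluated at the prescribed bound. In particular, no combination of three or more scales does better than the best pair.

\paragraph{Related work.}
The term $M(\gamma')$ is the semi-metric bound of Gottlieb, Kontorovich and Nisnevitch \cite{GKN}, as used in \cite{GO}. The two ends of the inner minimum in \eqref{eq:intro-psi} follow from known results on domination in digraphs. The quasi-kernel theorem of Chv\'atal and Lov\'asz \cite{CL} gives a cover of size $M(\gamma/2)$. Caro and Henning \cite{CH} give one of size $M(\gamma)(1+2\ln(n/M(\gamma)))$, and Harutyunyan, Le, Newman and Thomass\'e \cite{HLNT} one of size $M(\gamma)\log n$. These are the best bounds of this kind that we know of, and \eqref{eq:intro-cover} can be exponentially smaller than all of them. If $M(2\gamma/3)=1$, $M(\gamma/2)=M(\gamma/3)=b$ and $n=2^b$, they are all of order $b$, while \eqref{eq:intro-cover} is $\log b+5$. Afek, Gafni and Linial \cite{AGL} studied two-step domination through two different tournaments. Bourneuf, Charbit and Thomass\'e \cite{BCT} studied domination with slack under a VC-dimension hypothesis, which we do not make.

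Labellings with a margin form a partial concept class. Alon, Hanneke, Holzman and Moran \cite{AHHM} compress such classes to size $\tilde O(d\log n)$ in VC dimension $d$, and give a class with $d=1$ that requires size $(\log n)^{1-o(1)}$. Pabbaraju \cite{P} improved this to $\Omega(\log n)$. These results concern a single scale and count side information in the size.

Our proofs borrow several tools. Lemmas~\ref{lem:net} and \ref{lem:half} are from \cite{CL} and \cite{HLNT}. Iterative doubling of weights is due to Clarkson \cite{C} and to Br\"onnimann and Goodrich \cite{BG}. The hard sample is assembled from the tournaments of Erd\H{o}s \cite{E}. Using Ramsey's theorem to reduce an arbitrary algorithm to an order-invariant one goes back to Yao \cite{Y}. Our reduction adapts Ma\v{s}ulovi\'c's approach \cite{Ma} to Ne\v{s}et\v{r}il's theorem \cite{N} that ordered metric spaces are Ramsey.

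\section{Preliminaries}\label{sec:pre}

\paragraph{Notation and basic concepts.}
Logarithms are to base $2$, and $[p]=\{1,\dots,p\}$. For $1\le a\le b$ put
\[
F(a,b)=a\log(4b/a).
\]
On this domain $F$ is increasing in each argument, $F(a,a)=2a$, and $a(\log(b/a)+5)\le\frac52F(a,b)$.

\paragraph{Distance spaces.}
A \emph{quasi-metric} $\rho$ is non-negative, has $\rho(x,x)=0$, and satisfies $\rho(x,y)\le\rho(x,z)+\rho(z,y)$. Distinct points may be at distance zero, although this does not happen in our hard samples. The distance from one set to another is the minimum over pairs, and is $\infty$ if either set is empty. The \emph{asymmetric $\ell_\infty$ space} $(\X_\infty,\rho_\infty)$ consists of the finitely supported real sequences, with
\[
\rho_\infty(x,y)=\max_i\max\{y_i-x_i,0\}.
\]

\paragraph{Balls, covers and packings.}
Let $(S,\rho)$ be a nonempty finite quasi-metric and $A\subset S$. Write
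\[
\Bo_r(A)=\{y\in S:\rho(A,y)\le r\},\qquad \Bi_r(A)=\{y\in S:\rho(y,A)\le r\}.
\]
As in \cite{GO}, $C\subset S$ is an \emph{$r$-outer-cover} of $S$ if $\Bo_r(C)=S$. Let $N(S,r)$ be the least size of one. A set is \emph{$r$-separated} if $\rmin(x,y)>r$ for all distinct $x,y$ in it. Let $M(S,r)$ be the largest size of an $r$-separated subset of $S$. Reversing $\rho$ leaves $M$ unchanged, so everything we prove for outer-covers holds for inner-covers as well.

\paragraph{Samples and compression.}
A sample $S=S_+\cup S_-$ is a finite labelled set. Throughout, $\gamma>0$ and $0\le\gamma'\le\gamma$ are fixed. We say that $S$ \emph{has margins $(\gamma,\gamma')$} if
\[
\rho(S_+,S_-)>\gamma\qquad\text{and}\qquad\rho(S_-,S_+)>\gamma'.
\]
Assuming $\gamma'\le\gamma$ loses nothing, since the labels can be swapped.

A \emph{compression scheme} on a space $\X$ maps a sample of size $n$ to a tuple of its labelled points, which it \emph{stores}, and to a message from a finite set that depends only on $n$. A reconstruction function maps the tuple and the message to a hypothesis $h:\X\to\{+,-\}$. The scheme is \emph{consistent} on $S$ if $h$ labels all of $S$ correctly. We count only stored points, and place no other restriction on the messages or on the reconstruction function.

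\paragraph{Ramsey theory.}
A surjection $\sigma$ between finite linearly ordered sets is \emph{rigid} if $\min\sigma^{-1}(i)<\min\sigma^{-1}(j)$ whenever $i<j$. Compositions of rigid surjections are rigid.

\begin{theorem}[Graham and Rothschild \cite{GR}]\label{thm:GR}
For all $q,\kappa\ge1$ there is an $L$ with the following property. Suppose that for each $p\le q$ the rigid surjections $[L]\to[p]$ are coloured with $\kappa$ colours. Then there is a rigid surjection $\sigma:[L]\to[q]$ such that, for rigid surjections $\tau:[q]\to[p]$, the colour of $\tau\circ\sigma$ depends only on $p$.
\end{theorem}

The theorem is usually stated for a single $p$. The form above follows by applying it once for each $p\le q$.

\section{Packing profiles and learning}\label{sec:profile}

\subsection{Covering at two scales}

The packing number is hereditary: $M(S',r)\le M(S,r)$ for $S'\subset S$. Moreover, an $r$-separated set has no $r$-outer-cover other than itself, so every hereditary upper bound on $N(S,r)$ is at least $M(S,r)$. This makes packing numbers the natural hereditary data. We record them at all scales.

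\begin{definition}
A \emph{profile} is a non-increasing, right-continuous function $f:[0,\gamma]\to\{1,2,\dots\}$. A set $S$ \emph{obeys} $f$ if $M(S,r)\le f(r)$ for all $r\in[0,\gamma]$. Define
\[
\Phi(f)=\min_{0\le s\le\gamma/2}F\bigl(f(\gamma-s),f(s)\bigr),\qquad \Psi(f)=\min\{f(\gamma'),\Phi(f)\}.
\]
\end{definition}

The function $M(S,\cdot)$ is itself a profile. Both $\Phi$ and $\Psi$ are monotone in $f$. Taking $s=\gamma/2$ shows that $\Phi(f)\le2f(\gamma/2)$.

The inner- and outer-constants of \cite{GO} do not bound the profile, even when both are small. Take points $x,y,z_1,\dots,z_n$ with $\rho(x,z_i)=\rho(z_i,y)=4^{-i}$ and $\rho(x,y)=4^{-n}$, and let all other distances between distinct points be $1$. An out-ball of radius $r\ge1$ is covered by $\Bo_{r/2}(x)$. For $r<1$, the ball $\Bo_r(x)$ has at most two points outside $\Bo_{r/2}(x)$, and every other out-ball has at most two points. So the outer-constant is at most $3$, and by symmetry so is the inner-constant. But the $z_i$ are at mutual distance $1$.\footnote{The density constant of $\rmin$ is therefore at least $n$, so the bound $(\lambda^{\mathrm{out}})^2+(\lambda^{\mathrm{in}})^2$ on it stated in the last theorem of \cite{GO} does not hold in general. We do not use that bound.}

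The following inequality replaces the metric bound $N(S,r)\le M(S,r)$. It is proved in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:cover}
Let $(S,\rho)$ be a quasi-metric on $n$ points, and let $0\le s\le r$. Then
\[
N(S,r+s)\le M(S,r)\left(\log\frac{M(S,s)}{M(S,r)}+5\right).
\]
A cover of at most this size can be found with $O(n^3\log^2n)$ arithmetic operations, without knowledge of the packing numbers.
\end{theorem}

The coefficient of the logarithm cannot be reduced. There are tournaments on $q$ vertices whose dominating sets all have at least $\log q-O(\log\log q)$ vertices \cite{E}. Take $a$ disjoint copies, give the arcs length $r$, and give all other ordered pairs of distinct points length $2r$. For $s<r$ we get $M(S,r)=a$, $M(S,s)=aq$ and $N(S,r+s)\ge a(\log q-O(\log\log q))$.

\begin{corollary}\label{cor:phi}
If $S$ obeys $f$, then a $\gamma$-outer-cover of $S$ of size at most $\frac52\Phi(f)$ can be found in polynomial time, without knowledge of $f$.
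\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cover} with $r=\gamma-s$, for each $s\le\gamma/2$ that is zero or a distance in $S$, and keep the smallest cover. Rounding an arbitrary $s\in[0,\gamma/2]$ down to such a value leaves $M(S,s)$ unchanged and does not increase $M(S,\gamma-s)$. The claim follows from the monotonicity of $F$.
\end{proof}

Theorem~\ref{thm:cover} has a simple form in terms of dimension. Let $\mu$ be the density constant of $(S,\rmin)$, so that a $\rmin$-ball of radius $r$ contains at most $\mu$ points at mutual distance at least $r/2$. The $\rmin$-balls of radius $r$ around a maximal $r$-separated set contain all of $S$. Hence $M(S,r/2)\le\mu M(S,r)$, and for every integer $j\ge0$,
\[
N\bigl(S,(1+2^{-j})r\bigr)\le M(S,r)\,(j\log\mu+5).
\]
With a small slack in the radius, asymmetry thus costs a factor that is only linear in the density dimension $\log\mu$.

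\subsection{Learning via compression}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $f$ be a profile with $f(\gamma')\ge2$, and let $\mathcal S(f)$ be the family of samples that obey $f$ and have margins $(\gamma,\gamma')$.
\begin{enumerate}
\item On every quasi-metric space there is a compression scheme that is consistent on $\mathcal S(f)$ and stores at most $\frac52\Psi(f)$ points of each sample in it. The scheme runs in polynomial time, uses a one-bit message, and does not depend on $f$.
\item Every compression scheme on $(\X_\infty,\rho_\infty)$ that is consistent on $\mathcal S(f)$ stores at least $\frac1{32}\Psi(f)$ points of some sample in $\mathcal S(f)$.
\end{enumerate}
\end{theorem}

The condition $f(\gamma')\ge2$ is needed for a sample in $\mathcal S(f)$ to contain both labels. We prove the first item here and the second in Section~\ref{sec:lower}.

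\begin{proof}[Proof of the first item]
We build the two kinds of classifier considered in \cite{GO} and keep the smaller. The message says which was kept.

The set $S_+$ obeys $f$. Corollary~\ref{cor:phi} gives a $\gamma$-outer-cover $C\subset S_+$ of $S_+$ with $|C|\le\frac52\Phi(f)$; if $S_+$ is empty, take $C=\emptyset$. Label $x$ positive exactly when $\rho(C,x)\le\gamma$. This is consistent because $\rho(S_+,S_-)>\gamma$.

Next, choose greedily a maximal $\gamma'$-separated set $P\subset S$, so that $|P|\le f(\gamma')$. Give $x$ the label of its $\rmin$-nearest point in $P$. Every sample point is within $\rmin$-distance $\gamma'$ of $P$, and points of opposite labels are farther apart than that. So this classifier is consistent too.
\end{proof}

The compression bound of Graepel, Herbrich and Shawe-Taylor \cite{GHS} applies to this scheme as it does in \cite{GO}. With probability at least $1-\delta$, if an i.i.d.\ sample of size $n\ge5\Psi(f)$ lies in $\mathcal S(f)$, then the error is $O((\Psi(f)\log n+\log\frac1\delta)/n)$. Our optimality claim concerns the size of the classifier, not this error bound.

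\section{Algorithms}\label{sec:alg}

In this section we prove Theorem~\ref{thm:cover}. We cover nearly all of a suitably weighted $S$ at radius $r$, extend these balls to radius $r+s$, and cover what is left by an $s$-separated set. The difficulty is to choose the weights so that this last set is small.

\subsection{Two known subroutines}

We include the short proofs in order to fix the running times.

\begin{lemma}[\cite{CL}]\label{lem:net}
For any $U\subset S$ and $s\ge0$, an $s$-separated set $Q\subset U$ with $U\subset\Bo_{2s}(Q)$ can be found in time $O(n^2)$.
\end{lemma}

\begin{proof}
Repeatedly pick a remaining point of $U$ and delete its out-ball of radius $s$. This gives points $x_1,\dots,x_t$ that cover $U$ at radius $s$, with $\rho(x_i,x_j)>s$ for $i<j$. Starting from $Q=\emptyset$, scan them in reverse order, and add $x_i$ to $Q$ unless $\rho(Q,x_i)\le s$. Then $Q$ is $s$-separated and covers every $x_i$ at radius $s$. So it covers $U$ at radius $2s$.
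\end{proof}

\begin{lemma}[{\cite[Lemma 2.2]{HLNT}}]\label{lem:half}
For any $R\subset S$, $r\ge0$ and positive weights $w$, an $r$-separated set $I\subset R$ with $w(R\cap\Bo_r(I))\ge w(R)/2$ can be found with $O(n^2)$ arithmetic operations.
\end{lemma}

\begin{proof}
Start with $W=R$ and $I=\emptyset$. Since
\[
\sum_{x\in W}w(x)\,w(W\cap\Bo_r(x))=\sum_{x\in W}w(x)\,w(W\cap\Bi_r(x)),
\]
a nonempty $W$ contains a point $x$ with $w(W\cap\Bo_r(x))\ge w(W\cap\Bi_r(x))$. Add $x$ to $I$, delete both balls from $W$, and repeat until $W$ is empty. The set $I$ is $r$-separated, and at least half of the weight deleted in each step lies in $\Bo_r(x)$. The weights of all the balls can be maintained with $O(n)$ operations per deleted point.
\end{proof}

\subsection{Computing a cover}

The next lemma is where the packing number at the short scale enters. It says that large separated sets cannot all avoid one another.

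\begin{lemma}\label{lem:popular}
Let $b=M(S,s)$, and let $Q_1,\dots,Q_T\subset S$ be $s$-separated sets, each of size at least $a\ge1$. Then some point of $S$ lies in $\Bi_s(Q_t)$ for at least $aT/(4b)$ indices $t$.
\end{lemma}

\begin{proof}
Let $\theta$ be the maximum, over points $y\in S$, of the fraction of indices $t$ with $y\in\Bi_s(Q_t)$. Put $g=\lceil2b/a\rceil\ge2$, and draw $t_1,\dots,t_g$ independently and uniformly from $[T]$. Call a pair $(i,x)$ with $x\in Q_{t_i}$ \emph{lonely} if $x\notin\Bi_s(Q_{t_j})$ for every $j\ne i$.

Let $(i,x)$ and $(j,y)$ be distinct lonely pairs. Then $\rmin(x,y)>s$: for $i=j$ because $Q_{t_i}$ is separated, and for $i\ne j$ by the definition of loneliness. So there are never more than $b$ lonely pairs.

Given $t_i$, each pair $(i,x)$ fails to be lonely with probability at most $(g-1)\theta$. If $(g-1)\theta<\frac12$, the expected number of lonely pairs would exceed $ga/2\ge b$. Hence $\theta\ge1/(2(g-1))>a/(4b)$.
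\end{proof}

\begin{algorithm}[ht]
\caption{Outer-cover at two scales}\label{alg:cover}
\KwData{Quasi-metric $S$ on $n$ points, radii $0\le s\le r$.}
\KwResult{An $(r+s)$-outer-cover of $S$.}
\For{$\ell=3,\dots,\lceil\log 8n\rceil$}{
  $w(x)\gets1$ for all $x\in S$\;
  \For{$t=1,\dots,\lfloor2^{\ell+1}\log n\rfloor+1$}{
    $C\gets\emptyset$, \ $R\gets S$\;
    \For{$j=1,\dots,\ell$}{
      $I\gets$ the set given by Lemma~\ref{lem:half} for $(R,r,w)$\;
      $C\gets C\cup I$, \ $R\gets R\setminus\Bo_r(I)$\;
    }
    $U\gets S\setminus\Bo_{r+s}(C)$\;
    $Q_t\gets$ the set given by Lemma~\ref{lem:net} for $(U,s)$\;
    record $C\cup Q_t$\;
    double $w(x)$ for all $x\in\Bi_s(Q_t)$\;
  }
}
\Return{the smallest recorded set}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Run Algorithm~\ref{alg:cover}. Every recorded set is an $(r+s)$-outer-cover, since $C$ covers $S\setminus U$ at radius $r+s$ and $Q_t$ covers $U$ at radius $2s\le r+s$. There are $O(n\log n)$ rounds $(\ell,t)$, and each takes $O(n^2\log n)$ operations on integers of polynomial length.

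Let $a=M(S,r)$ and $b=M(S,s)$, so that $1\le a\le b\le n$. Consider the pass with $\ell=\lceil\log(8b/a)\rceil$, and let $T$ be its number of rounds. In each round $|C|\le a\ell\le a(\log(b/a)+4)$. It therefore suffices to show that $|Q_t|\le a$ in some round. Suppose not.

When $C$ is complete in round $t$, we have $R=S\setminus\Bo_r(C)$ and $w(R)\le2^{-\ell}w(S)$. Moreover $\Bi_s(Q_t)\subset R$. Indeed, if $\rho(C,y)\le r$ and $\rho(y,x)\le s$ for some $x\in Q_t$, then $\rho(C,x)\le r+s$, which contradicts $x\in U$. So each round multiplies the total weight by at most $1+2^{-\ell}\le1+a/(8b)$.

On the other hand, by Lemma~\ref{lem:popular} the weight of some point is doubled at least $aT/(4b)$ times. Thus
\[
2^{aT/(4b)}\le n\Bigl(1+\frac a{8b}\Bigr)^T\le n\,e^{aT/(8b)}.
\]
As $\frac14-\frac{\log e}8>\frac1{16}$, this gives $T\le16(b/a)\log n\le2^{\ell+1}\log n$, contrary to the choice of $T$.
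\end{proof}

\section{Lower bounds}\label{sec:lower}

We first construct, for a given profile, a sample in which the distances to and from a small subset never suffice to tell the labels apart. We then show that on $\X_\infty$ an arbitrary reconstruction function can do no better.

\subsection{A hard sample for every profile}

\begin{theorem}\label{thm:hard}
Let $f$ be a profile with $f(\gamma')\ge2$. There is a sample $S=\{y^+,y^-:y\in Y\}\in\mathcal S(f)$, with positive distances between distinct points, that has the following property. For every $C\subset S$ with $|C|<\Psi(f)/32$ there is a $y\in Y$ with $y^+,y^-\notin C$ and
\[
\rho(c,y^+)=\rho(c,y^-),\qquad\rho(y^+,c)=\rho(y^-,c)\qquad\text{for all }c\in C.
\]
Here $y^+$ is labelled positive and $y^-$ negative.
\end{theorem}

We use the following form of the theorem of Erd\H{o}s \cite{E}. For every $k\ge1$ there is a tournament on $8^k$ vertices in which, for every set of at most $k$ vertices, some vertex outside the set has an arc to each vertex in it. Indeed, a random tournament fails with probability at most
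\[
\binom{8^k}{k}(1-2^{-k})^{8^k-k}\le\exp\bigl(3k^2\ln2-4^k+k2^{-k}\bigr)<1.
\]

\paragraph{Scales.}
Write $\Psi=\Psi(f)$, and let $m\ge0$ be the least integer with $2^m\ge\Psi/32$. If $m\ge1$ then $\Psi>16\cdot2^m$. Together with $\Psi\le2f(\gamma/2)$ and $f(\gamma')\ge\max\{2,\Psi\}$, this shows that in all cases
\begin{equation}\label{eq:room}
f(\gamma/2)\ge2^m\qquad\text{and}\qquad f(\gamma')\ge2^{m+1}.
\end{equation}
Call an index $i\in[m]$ \emph{free} if $f(\gamma)\ge2^i$, and \emph{active} otherwise. The free indices form an initial segment. For active $i$ put
\[
r_i=\min\{r\in[0,\gamma]:f(r)<2^i\},\qquad s_i=\gamma-r_i .
\]
By \eqref{eq:room}, $r_i>\max\{\gamma/2,\gamma'\}$. Choose $\eta>0$ so small that $f$ is constant on $[\gamma',\gamma'+\eta]\cap[0,\gamma]$ and that, for all active $i$,
\[
s_i+\eta<\gamma/2,\qquad\gamma'+\eta\le r_i,\qquad f(s_i+\eta)=f(s_i).
\]
Set $\Delta=\gamma+\eta$, and $r_i=\Delta$ for free $i$. Then $r_1\ge\dots\ge r_m$, and $s_i$ is non-decreasing over the active indices.

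\paragraph{The space $Y$.}
For active $i$, let $T_i$ be a tournament as above with parameter $k_i=2^{m-i+1}$. A point $y\in Y$ consists of $m$ bits, together with a vertex $t_i(y)$ of $T_i$ for each active $i$. All choices are allowed; if $m=0$ then $Y$ is a single point. Give the $i$th bit the weight $r_i$, and the coordinate $t_i$ the weight $s_i+\eta$. Let $u(x,y)$ be the largest weight of a coordinate in which $x$ and $y$ differ, with $u(x,x)=0$. This is an ultrametric. Every bit is heavier than every tournament coordinate, so $u(x,y)=r_i$ whenever the bits of $x$ and $y$ first differ at index $i$.

Call the ordered pair $(x,y)$ \emph{blocked} if the bits first differ at an active index $i$, and $T_i$ has an arc from $t_i(y)$ to $t_i(x)$. Define
\[
\rho_Y(x,y)=\begin{cases}\Delta&\text{if $(x,y)$ is blocked,}\\ u(x,y)&\text{otherwise.}\end{cases}
\]
At most one of $(x,y)$ and $(y,x)$ is blocked, so $\rho_Y^{\min}=u$.

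\begin{lemma}\label{lem:Y}
The function $\rho_Y$ is a quasi-metric. For every $C\subset Y$ with $|C|<2^m$ there is a $y\in Y\setminus C$ such that
\[
\rho_Y(c,y)=\Delta\qquad\text{and}\qquad\rho_Y(y,c)=u(y,c)\ge\gamma'+\eta\qquad\text{for all }c\in C.
\]
\end{lemma}

\begin{proof}
Since $u\le\rho_Y\le\Delta$, the triangle inequality needs checking only for a blocked pair $(x,y)$. Let $i$ be its index, and suppose that $\rho_Y(x,z)+\rho_Y(z,y)<\Delta$. Then neither $(x,z)$ nor $(z,y)$ is blocked. One of $u(x,z)$ and $u(z,y)$ is at least $u(x,y)=r_i$, so the other is less than $\Delta-r_i=s_i+\eta$. Hence $z$ has the same bits and the same coordinate $t_i$ as one of $x$ and $y$. In the first case $(z,y)$ is blocked, and in the second $(x,z)$ is. This is a contradiction.

Now choose the bits of $y$ in order. Each time, take a value held by at most half of those points of $C$ that agree with all earlier choices. Fewer than $2^{m-i}$ points of $C$ then agree with $y$ on the first $i$ bits, and none agrees on all $m$. Let $C_i$ be the set of points of $C$ whose bits first differ from those of $y$ at index $i$. These sets partition $C$, and $|C_i|<k_i$.

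For active $i$, choose $t_i(y)$ to have an arc to $t_i(c)$ for every $c\in C_i$. Then $(c,y)$ is blocked and $(y,c)$ is not, so the two distances are $\Delta$ and $r_i$. For free $i$ and $c\in C_i$, both distances are $r_i=\Delta$. In either case $r_i\ge\gamma'+\eta$.
\end{proof}

\paragraph{The sample.}
The positive points form a copy of $Y$, and the negative points a reversed copy:
\begin{align*}
\rho(x^+,y^+)&=\rho_Y(x,y), & \rho(x^+,y^-)&=\Delta,\\
\rho(x^-,y^-)&=\rho_Y(y,x), & \rho(x^-,y^+)&=\max\{u(x,y),\gamma'+\eta\}.
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Triangle inequality and margins.}
All distances are at most $\Delta$, so a two-step path that contains a step from a positive to a negative point is long enough. Paths within one class are handled by Lemma~\ref{lem:Y}. Any other two-step path runs from some $x^-$ to some $y^+$. Its length is at least $u(x,y)$, because each step is at least its $u$-distance. Its length is also at least $\gamma'+\eta$, because one step changes class. So $\rho$ is a quasi-metric. Its margins are $\Delta>\gamma$ and $\gamma'+\eta>\gamma'$.

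\emph{Packing numbers.}
Fix $r\in[0,\gamma]$, and call a coordinate of $Y$ \emph{heavy} if its weight exceeds $r$. Let $H$ be the number of possible settings of the heavy coordinates. Two points of the same label that agree on the heavy coordinates have $\rmin$-distance at most $r$. If $r\ge\gamma'+\eta$, the same holds for points of opposite labels. Hence $M(S,r)\le2H$ always, and $M(S,r)\le H$ if $r\ge\gamma'+\eta$.

Suppose first that no tournament coordinate is heavy. The heavy bits are $1,\dots,j$ for some $j\ge0$, and $H=2^j$. If $j\ge1$ then $r<r_j$, so $f(r)\ge2^j$; this is trivial for $j=0$. That settles the case $r\ge\gamma'+\eta$. For $r<\gamma'+\eta$ we have $f(r)\ge f(\gamma')\ge2^{m+1}\ge2H$, by \eqref{eq:room}.

Otherwise, let $i$ be the least index for which $t_i$ is heavy. Then $f(r)\ge f(s_i+\eta)=f(s_i)$. Since $\sum_{j\ge i}k_j<2k_i$,
\[
\log M(S,r)\le1+m+3\sum_{j\ge i}k_j\le m+1+6k_i.
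\]
We also have $f(r_i)<2^i\le f(\gamma/2)\le f(s_i)$. By the definition of $\Psi$ and the monotonicity of $F$,
\[
16\cdot2^m<\Psi\le F\bigl(f(r_i),f(s_i)\bigr)\le F\bigl(2^i,f(s_i)\bigr)=2^i\bigl(\log f(s_i)+2-i\bigr).
\]
So $\log f(s_i)>8k_i+i-2$. This is at least $m+1+6k_i$, because $2k_i=2^{m-i+2}\ge m-i+3$. Thus $S$ obeys $f$.

\emph{Indistinguishable points.}
Let $C\subset S$ have size less than $\Psi/32\le2^m$. Apply Lemma~\ref{lem:Y} to the projection of $C$ to $Y$, and let $y$ be the resulting point. Then $y^+,y^-\notin C$. For $c^+\in C$, both $\rho(c^+,y^+)$ and $\rho(c^+,y^-)$ equal $\Delta$, and both $\rho(y^+,c^+)$ and $\rho(y^-,c^+)$ equal $u(y,c)$. For $c^-\in C$, both $\rho(c^-,y^+)$ and $\rho(c^-,y^-)$ equal $u(y,c)$, and both $\rho(y^+,c^-)$ and $\rho(y^-,c^-)$ equal $\Delta$.
\end{proof}

The same construction settles the worst-case covering number.

\begin{corollary}\label{cor:cover}
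For every profile $f$, the maximum of $N(Y,\gamma)$ over finite quasi-metrics $Y$ that obey $f$ lies between $\frac1{64}\Phi(f)$ and $\frac52\Phi(f)$.
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{cor:phi}. If $f(0)=1$ then $\Phi(f)=2$, and a single point gives the lower bound. Otherwise take $\gamma'=0$. Since $\Phi(f)\le2f(\gamma/2)\le2f(0)$, we have $\Psi(f)\ge\Phi(f)/2$. The space $Y$ is isometric to $S_+$, so it obeys $f$. By Lemma~\ref{lem:Y}, $N(Y,\gamma)\ge2^m\ge\Psi(f)/32$.
\end{proof}

For example, fix $0<s<r$ and $a\le b$, and suppose we know only that $M(Y,r)\le a$ and $M(Y,s)\le b$. Apply the corollary to the profile that equals $n$ on $[0,s)$, $b$ on $[s,r)$ and $a$ from $r$ on, and let $n\to\infty$. For $\gamma\ge r$, the worst-case value of $N(Y,\gamma)$ is
\[
\begin{array}{ll}
\text{unbounded}&\text{if }\gamma<2s,\\
\Theta(b)&\text{if }2s\le\gamma<r+s,\\
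\Theta\bigl(a\log(4b/a)\bigr)&\text{if }r+s\le\gamma<2r,\\
\Theta(a)&\text{if }\gamma\ge2r.
\end{array}
\]
In particular, the radius $r+s$ in Theorem~\ref{thm:cover} cannot be lowered.

\subsection{Arbitrary compression schemes}

Theorem~\ref{thm:hard} already defeats every classifier that sees a query only through its distances to and from the stored points. A general reconstruction function also sees the coordinates of these points. The next lemma removes that advantage.

\begin{lemma}\label{lem:ramsey}
Let $S$ be a finite, linearly ordered, labelled quasi-metric with positive distances between distinct points, and let $k\ge0$. Suppose that for every $C\subset S$ with $|C|\le k$ there are oppositely labelled points $x,x'\in S\setminus C$ such that the bijection $C\cup\{x\}\to C\cup\{x'\}$ fixing $C$ preserves distances and order. Then no compression scheme on $\X_\infty$ is consistent on all isometric labelled copies of $S$ while storing at most $k$ points of each.
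\end{lemma}

\begin{proof}
\emph{Lipschitz functions.}
Let $\Delta=\diam(S)$. Let $D$ be the smallest set that contains $\Delta$ and is closed under $t\mapsto\max\{t-\rho(z,z'),0\}$ for all $z,z'\in S$. It is a finite subset of $[0,\Delta]$, and it contains $0$. For nonempty $A\subset S$, let $\Lambda(A)$ be the set of functions $\psi:A\to D$ with
\[
\psi(z')-\psi(z)\le\rho(z,z')\qquad\text{for all }z,z'\in A.
\]
List the pairs $(t,z)\in D\times A$ by decreasing $t$, breaking ties by the order on $A$. Order $\Lambda(A)$ lexicographically by the truth values of the statements $\psi(z)\ge t$ along this list, with false before true. A pointwise smaller function is then smaller in this order.

We claim that the restriction map $\tau_A:\Lambda(S)\to\Lambda(A)$ is a rigid surjection. For $\psi\in\Lambda(A)$ define
\[
\bar\psi(z)=\max_{a\in A}\max\{\psi(a)-\rho(z,a),0\}\qquad(z\in S).
\]
This function takes values in $D$ and extends $\psi$. It lies in $\Lambda(S)$ by the triangle inequality, and it is pointwise at most every other extension in $\Lambda(S)$. So $\bar\psi$ is the first preimage of $\psi$, and we must show that $\psi\mapsto\bar\psi$ is increasing.

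Let $\psi<\psi'$ first differ at the pair $(t,z)$. Then $t>0$, and for each $a\in A$ the values $\psi(a)$ and $\psi'(a)$ are either equal or both at most $t$. Take $z'\notin A$ and $t'\ge t$. The statement $\bar\psi(z')\ge t'$ says that $\psi(a)\ge t'+\rho(z',a)$ for some $a\in A$. These thresholds exceed $t$, so the statement has the same truth value for $\psi$ and for $\psi'$. Hence $\bar\psi$ and $\bar\psi'$ also first differ at $(t,z)$, and $\bar\psi<\bar\psi'$. This proves the claim.

Identify $\Lambda(A)$ with $[\,|\Lambda(A)|\,]$ through its order. For $z\in A$ let $v_A(z)$ be the vector $(\psi(z))_{\psi\in\Lambda(A)}$. Viewing vectors as functions of their index, we have
\begin{equation}\label{eq:factor}
v_S(z)=v_A(z)\circ\tau_A .
\end{equation}
The map $v_S$ is an isometry into $\X_\infty$. Indeed, $\rho_\infty(v_S(z),v_S(z'))\le\rho(z,z')$ by the definition of $\Lambda(S)$, and the coordinate $\psi=\Delta-\rho(\cdot,z')$ attains equality.

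\emph{The colouring.}
Suppose that a scheme as in the statement exists, and extend its reconstruction function arbitrarily to all inputs. Put $q=|\Lambda(S)|$. For $p\le q$, a rigid surjection $\pi:[L]\to[p]$ sends each $w\in D^p$ to the point $w\circ\pi\in D^L\subset\X_\infty$. Colour $\pi$ by the following table. It has one entry for each choice of $j\le k$, of vectors $w_1,\dots,w_j,w\in D^p$, of $j$ labels, and of a message for sample size $|S|$. The entry is the value at $w\circ\pi$ of the hypothesis reconstructed from the points $w_1\circ\pi,\dots,w_j\circ\pi$ with those labels and that message.

The number of colours is bounded independently of $L$. So for a suitable $L$, Theorem~\ref{thm:GR} gives a rigid surjection $\sigma:[L]\to[q]$ such that the colour of $\tau\circ\sigma$ depends only on the size of the range of $\tau$. Define $e(z)=v_S(z)\circ\sigma$. Since $\sigma$ is onto, $e$ is again an isometry.

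\emph{The contradiction.}
Run the scheme on the labelled copy $e(S)$. It stores the points of $e(C)$ for some $C\subset S$ with $|C|\le k$, and reconstructs a hypothesis $h$. Take $x,x'$ as in the statement, and put $A=C\cup\{x\}$ and $A'=C\cup\{x'\}$. The bijection between $A$ and $A'$ identifies $\Lambda(A)$ with $\Lambda(A')$ as ordered sets. Hence $v_A(c)=v_{A'}(c)$ for all $c\in C$, and $v_A(x)=v_{A'}(x')$.

By \eqref{eq:factor}, $h(e(x))$ is the entry of the table of $\tau_A\circ\sigma$ indexed by the vectors $v_A(c)$ and $v_A(x)$, the stored labels and the message. Likewise, $h(e(x'))$ is the entry with the same index in the table of $\tau_{A'}\circ\sigma$. The two tables are equal, so $h(e(x))=h(e(x'))$. As $x$ and $x'$ have opposite labels, the scheme is not consistent on $e(S)$.
\end{proof}

\begin{proof}[Proof of the second item of Theorem~\ref{thm:main}]
Take the sample $S$ of Theorem~\ref{thm:hard}, and order it so that $y^+$ and $y^-$ are consecutive for every $y\in Y$. Let $k$ be the largest integer less than $\Psi(f)/32$. For $|C|\le k$, the points $y^+,y^-$ given by Theorem~\ref{thm:hard} have the same distances to and from $C$, and the same position in the order relative to $C$. So Lemma~\ref{lem:ramsey} applies. Every isometric labelled copy of $S$ belongs to $\mathcal S(f)$, and a consistent scheme must therefore store at least $k+1\ge\Psi(f)/32$ points of one of them.
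\end{proof}

As in \cite{GO}, the geometric assumption in Theorem~\ref{thm:main} is made on the sample and not on the ambient space. The copy produced by Lemma~\ref{lem:ramsey} uses a very large number of coordinates, and the lower bound says nothing about schemes tailored to an ambient space of fixed dimension.

\end{document}
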